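# Forward–backward splitting for minimum like-norm solutions of mixed variational inequalities without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a continuous, coercive, convex function ω over the solution set of a mixed variational inequality with a monotone hemicontinuous operator in a real Hilbert space. Guan and Song treated smooth, strongly convex ω by a regularized forward–backward method. We prove strong convergence, under weaker parameter conditions, as soon as ω is not constant on any segment issuing from the solution and has the Kadec property there. The undamped iteration needs a growth condition along the iterates, which is also necessary. A damped version needs no such condition.

Conversely, let the space have dimension at least three and let ω have a strong minimizer. If either property fails at some point, then no deterministic method based on exact proximal or gradient evaluations converges strongly to a solution for all inner problems. In this setting, the damped method therefore works for every ω for which any such method works.

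**Mathematics Subject Classification:** 47J20; 47J25; 90C25; 90C60

**Keywords:** Mixed variational inequality; Forward–backward splitting; Minimum like-norm solution; Kadec property; Resisting oracle

## 1 Introduction

Throughout, $H$ is a real Hilbert space. The mixed variational inequality asks for $\bar x\in H$ with

$$f(x)-f(\bar x)+\langle A(\bar x),x-\bar x\rangle\ge0\qquad\forall x\in H. \tag{MVI}$$

Our standing assumptions are:

- $f:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.
- $A:H\to H$ is monotone and hemicontinuous.
- The solution set $\mathrm{Sol(MVI)}$ is nonempty.

To choose among the solutions, one considers the outer problem

$$\min_{x\in \mathrm{Sol(MVI)}}\omega(x). \tag{MLN}$$

About the like-norm we assume only the following:

- $\omega:H\to\mathbb R$ is continuous, convex and coercive, that is, its sublevel sets are bounded.

Explicit iterative regularization goes back to Bakushinskii and Polyak [5] and Bruck [10] for $\omega=\frac12\|\cdot\|^2$. A recent inertial forward–backward scheme for this like-norm is given in [18]. Beck and Sabach [7] and Sabach and Shtern [20] allowed strongly convex $\omega$ when the inner problem is a convex minimization. For (MVI), Guan and Song [14] studied the iteration

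$$x_{n+1}=(1-s_n)x_n+s_n\operatorname{prox}_f^{\beta_n}\big(x_n-\alpha_n\nabla\omega(x_n)-\beta_nA(x_n)\big). \tag{1}$$

Their main result, Theorem 3.2 of [14], asserts strong convergence for strongly convex $\omega$ under boundedness assumptions on values of $A$. Its proof also uses Lipschitz continuity of $\nabla\omega$. In that proof, strong convexity makes the iteration contract towards the Tikhonov path.

Less is known without strong convexity. For inner minimization problems in finite dimensions, Cabot [11] and Solodov [21] showed that the distance from the iterates to a bounded solution set tends to zero. Attouch and Czarnecki [3] obtained weak convergence of continuous trajectories under a summability condition on the geometry of the inner problem. Boţ, Chenchene and Hulett [8] use a condition of this type for a monotone inner level. For exact solutions of the regularized problems, the use of strict convexity and the Kadec property is classical [2, 9]. However, that argument does not control an explicit iteration. On the negative side, Zhang et al. [23] showed that zero-respecting first-order methods cannot approximate the optimal outer value within a uniform finite budget. This does not exclude convergence in the limit.

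This paper determines how far strong convexity can be relaxed. The answer is property (E) of Definition 2.1. For norms it is strict convexity together with the Kadec–Klee property, which is the condition of Fan and Glicksberg [13] (see also [22]). We prove the following.

1. If $\omega$ has (E) at a solution of (MLN), then, under the parameter conditions of Algorithm 3.1, iteration (1) with subgradients of $\omega$ converges strongly exactly when the growth condition (5) holds. A damped version always converges strongly (Theorem 3.1). No error bound on the inner problem is needed.
2. Suppose that $\dim H\ge3$ and that $\omega$ has a strong minimizer. If (E) fails at some point, then every deterministic proximal or gradient method fails on some inner problem (Theorem 3.2).

To our knowledge, both results are new. Several of the tools are borrowed. Averaging over long time intervals comes from nonlinear ergodic theory [4]. Controlling the step to cope with unbounded operators is an old device [1, 17]. The resisting oracle is due to Nemirovski and Yudin [16].

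## 2 Mathematical toolbox

We write $\mathbb B$ for the closed unit ball and $d(x,D)$ for the distance from $x$ to a set $D$. For $\beta>0$, put

$$\operatorname{prox}_f^\beta(x)=\operatorname*{argmin}_{y\in H}\Big\{\beta f(y)+\tfrac12\|x-y\|^2\Big\}.$$

The point $p=\operatorname{prox}_f^\beta(x)$ satisfies

$$\langle x-p,y-p\rangle\le\beta\big(f(y)-f(p)\big)\qquad\forall y\in H. \tag{2}$$

Standard facts of convex analysis are taken from [6].

**Definition 2.1** The function $\omega$ has *property (E) at $x$* if both of the following hold:

- (E1) $\omega$ is not constant on any segment $[x,y]$ with $y\ne x$.
- (E2) If $y_k\rightharpoonup x$ and $\omega(y_k)\to\omega(x)$, then $y_k\to x$.

Every strongly convex $\omega$ has (E) at every point. In finite dimensions (E2) is automatic.

**Definition 2.2** A point $x$ is a *strong minimizer* of $\omega$ if $\omega(y_k)\to\inf_H\omega$ implies $y_k\to x$.

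The origin is a strong minimizer of every equivalent norm.

**Lemma 2.1** ([14, Lemmas 3.1 and 3.2]) *The set $\mathrm{Sol(MVI)}$ is closed and convex. A point $z\in\operatorname{dom}f$ belongs to it if and only if*

$$f(y)-f(z)+\langle A(y),y-z\rangle\ge0\qquad\forall y\in\operatorname{dom}f.$$

It follows that (MLN) has a solution. By the subdifferential sum rule, for each solution $\bar x$ there is $\bar g\in\partial\omega(\bar x)$ with

$$\langle\bar g,z-\bar x\rangle\ge0\qquad\forall z\in\mathrm{Sol(MVI)}. \tag{3}$$

**Lemma 2.2** *Let $T:H\to2^H$ be monotone with nonempty values. Then $T$ is locally bounded, and there is $C>0$ such that*

$$\|u\|\le C\big(\langle u,x\rangle+C(1+\|x\|)\big)\qquad\forall x\in H,\ u\in T(x).$$

*Proof* Local boundedness is Rockafellar's theorem [19]. Let $T$ be bounded by $M$ on $r\mathbb B$. Choose $y\in r\mathbb B$ with $\langle u,y\rangle=r\|u\|$, and choose $v\in T(y)$. Monotonicity gives

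$$\langle u,x\rangle\ge\langle u,y\rangle+\langle v,x-y\rangle\ge r\|u\|-M(\|x\|+r).\qquad\square$$

**Lemma 2.3** *Let $\omega(0)=0$, let $\omega$ have (E) at $0$, and let $\bar g\in\partial\omega(0)$. For all $\rho,M>0$ there is $\sigma>0$ such that*

$$\rho\le\|x\|\le M\ \text{ and }\ |\langle\bar g,x\rangle|\le2\sigma\quad\Longrightarrow\quad\omega(x)-\langle\bar g,x\rangle\ge\sigma .$$

*Proof* Otherwise there is a sequence $u_i\rightharpoonup u$ with $\|u_i\|\ge\rho$, $\langle\bar g,u_i\rangle\to0$ and $\omega(u_i)\to0$. Then $\langle\bar g,u\rangle=0$ and $\omega(u)\le0$. On $[0,u]$ we get $0=\langle\bar g,\cdot\rangle\le\omega\le0$, so $u=0$ by (E1). Now (E2) gives $u_i\to0$, a contradiction. $\square$

## 3 Main result

**Algorithm 3.1** Take $\alpha_n,\beta_n\in(0,1)$ and $s_n\in[\bar s,1]$, where $\bar s>0$. Put $\gamma_n=\alpha_n/\beta_n$ and assume:

- (i) $\gamma_n\to0$ and $\beta_n^2/\alpha_n\to0$;
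- (ii) $\sum_n\alpha_n=\infty$;
- (iii) $|\gamma_{n+1}-\gamma_n|/\alpha_n\to0$.

Starting from $x_0\in H$, choose any $g_n\in\partial\omega(x_n)$ and compute

$$p_n=\operatorname{prox}_f^{\lambda_n\beta_n}\big(x_n-\lambda_n\alpha_ng_n-\lambda_n\beta_nA(x_n)\big),\qquad x_{n+1}=(1-s_n)x_n+s_np_n. \tag{4}$$

In the *undamped* version, $\lambda_n=1$. In the *damped* version,

$$\lambda_n=\min\{1,K_n/N_n\},\qquad K_n=\sqrt{\alpha_n}/\beta_n,\qquad N_n=\|A(x_n)\|+\|g_n\|,$$

with $\lambda_n=1$ if $N_n=0$.

Conditions (i) and (ii) give $\alpha_n\to0$, $\beta_n\to0$, $K_n\to\infty$ and $\sum\beta_n=\infty$. For the undamped version we shall use the condition

$$\frac{\beta_n^2\|A(x_n)\|^2+\alpha_n^2\|g_n\|^2}{\alpha_n\,(1+|\omega(x_n)|)}\longrightarrow0. \tag{5}$$

*Remark 3.1* In [14], conditions (i) and (ii) are assumed together with

$$|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|=o(\alpha_n^2).$$

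This implies (iii), because $\alpha_n/\alpha_{n-1}\to1$ and

$$\gamma_n-\gamma_{n-1}=\frac{(\alpha_n-\alpha_{n-1})-\gamma_{n-1}(\beta_n-\beta_{n-1})}{\beta_n}=o(\alpha_n\gamma_n).$$

The choice $\alpha_n=(n+2)^{-1}$, $\beta_n=(n+2)^{-2/3}$ is admissible here but not in [14]. For the corresponding flow, some regularity of the ratio $\gamma$ is known to be indispensable [12].

### Convergence

Fix a solution $\bar x$ of (MLN) and a vector $\bar g$ as in (3). After a translation and the subtraction of a constant, we may assume that $\bar x=0$ and $\omega(0)=0$. Put

$$F=f-f(0)+\langle A(0),\cdot\rangle,\qquad B=A-A(0).$$

Then $F\ge0=F(0)$ and $B(0)=0$. Replacing $(f,A)$ by $(F,B)$ changes neither $\mathrm{Sol(MVI)}$ nor formula (4). We keep $N_n$ and $\lambda_n$ as originally defined.

By coercivity and convexity, $\omega\ge c\|\cdot\|-c_0$ for some $c,c_0>0$. We use the notation

$$a_n=\lambda_ns_n\alpha_n,\qquad b_n=\lambda_ns_n\beta_n,\qquad e_n=\|p_n-x_n\|,\qquad w_n=\lambda_n\big(\alpha_ng_n+\beta_nB(x_n)\big),$$

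$$R_n=\langle B(x_n),x_n\rangle,\qquad \Gamma_n=\langle g_n,x_n\rangle,\qquad Q_n=\Gamma_n+c_0+1,\qquad d_n=\tfrac12s_ne_n^2+b_n\big(F(p_n)+R_n\big).$$

Thus $a_n=\gamma_nb_n$, $R_n\ge0$, $\Gamma_n\ge\omega(x_n)$ and $Q_n\ge1+c\|x_n\|$. Below, $C$ denotes constants that do not depend on the running indices. These inequalities and Lemma 2.2 give

$$\begin{gathered}|\omega(x_n)|+|\Gamma_n|+\|g_n\|\le CQ_n,\\ \|B(x_n)\|\le C(R_n+1+\|x_n\|),\qquad N_n\le C(R_n+Q_n).\end{gathered} \tag{6}$$

**Proposition 3.1** *For every $y\in\operatorname{dom}F$,*

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-s_ne_n^2+2b_n\big(F(y)-F(p_n)\big)+2s_n\langle w_n,y-p_n\rangle. \tag{7}$$

*Suppose that the damped version is used, or that the undamped version is used and (5) holds. Then $\{x_n\}$ and $\{p_n\}$ are bounded. Moreover, there are numbers $0\le\varepsilon_n\to0$ such that, for all large $n$ and with $C_1=2(c_0+1)$,*

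$$\begin{aligned}\|x_{n+1}\|^2&\le\|x_n\|^2-d_n-a_n(2\Gamma_n-\varepsilon_nQ_n)\\&\le\|x_n\|^2-d_n-a_n(Q_n-C_1).\end{aligned} \tag{8}$$

*Proof* Applying (2) to $p_n=\operatorname{prox}_F^{\lambda_n\beta_n}(x_n-w_n)$ gives

$$\|p_n-y\|^2\le\|x_n-y\|^2-e_n^2+2\lambda_n\beta_n\big(F(y)-F(p_n)\big)+2\langle w_n,y-p_n\rangle.$$

Convexity of $\|\cdot-y\|^2$ then yields (7).

Take $y=0$ in (7) and use $2\langle w_n,x_n-p_n\rangle\le2\|w_n\|^2+\frac12e_n^2$. This gives

$$\|x_{n+1}\|^2\le\|x_n\|^2-d_n-b_nR_n-2a_n\Gamma_n+2s_n\|w_n\|^2.$$

We claim that $2s_n\|w_n\|^2\le\varepsilon_na_n(R_n+Q_n)$ for some $\varepsilon_n\to0$. In the undamped case this follows from (5), (6) and $\beta_n^2=o(\alpha_n)$. In the damped case we have $\lambda_nN_n\le K_n$. Once $\gamma_n\le1$, it follows that

$$\|w_n\|^2\le\lambda_n^2\beta_n^2(N_n+C)^2\le\lambda_n\alpha_n\,\frac{K_n+C}{K_n^2}\,(N_n+C),$$

and the claim follows from (6). For large $n$ we have $\varepsilon_na_n\le b_n$ and $\varepsilon_n\le1$, which proves (8).

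By (8), for large $n$ the norm does not increase when $c\|x_n\|\ge C_1$. In any case its square increases by at most $C_1$. Hence $\{x_n\}$ is bounded, and so is $p_n=x_n+(x_{n+1}-x_n)/s_n$. $\square$

**Theorem 3.1** *Let $\bar x$ solve (MLN), and let $\omega$ have property (E) at $\bar x$.*

(a) *The damped version of Algorithm 3.1 converges strongly to $\bar x$, and $\lambda_n=1$ for all large $n$.*

(b) *The undamped version converges strongly to $\bar x$ if and only if (5) holds.*

*Proof* If $x_n\to\bar x$, then $\{N_n\}$ is bounded by Lemma 2.2. This gives the necessity of (5) and the last assertion in (a). It remains to prove that $x_n\to0$ in the situation of Proposition 3.1.

For an integer $L\ge1$, let $m(n,L)$ be the least $m>n$ with $\sum_{k=n}^{m-1}s_k\beta_k\ge L$. Put $I(n,L)=\{n,\dots,m(n,L)-1\}$. Then $\sum_{I(n,L)}s_k\beta_k\le L+1$. By (iii), $|\gamma_{k+1}/\gamma_k-1|=o(\beta_k)$. Hence, for fixed $L$,

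$$\max_{k\in I(n,L)}|\gamma_k/\gamma_n-1|\to0\qquad(n\to\infty). \tag{9}$$

**Claim.** For every $\rho>0$ there is $L$ such that, for all large $n$,

$$\|x_n\|\ge\rho\quad\Longrightarrow\quad\|x_{m(n,L)}\|^2\le\|x_n\|^2-\gamma_n. \tag{10}$$

Suppose that the claim fails for some $\rho$. Then for each $j$ there are arbitrarily large $n$ violating (10) with $L=j$. Choose such an $n_j\ge j$, and write $I_j=I(n_j,j)$ and $\bar\gamma_j=\gamma_{n_j}$. By (9), we can make this choice so that

$$j\bar\gamma_j\to0,\qquad\max_{k\in I_j}|\gamma_k/\bar\gamma_j-1|\to0.$$

For a set $J$ of indices, call $b(J)=\sum_{k\in J}b_k$ its *weight*. All limits in Steps 1–4 are taken as $j\to\infty$.

*Step 1: estimates on $I_j$.* We have $\sum_{I_j}a_k\le Cj\bar\gamma_j$. Since (10) fails, summing the second inequality in (8) over $I_j$ gives

$$\sum_{I_j}d_k+\sum_{I_j}a_kQ_k\le Cj\bar\gamma_j\to0. \tag{11}$$

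In particular,

$$\max_{I_j}e_k\to0,\qquad\sum_{I_j}b_kQ_k\le Cj.$$

The first inequality in (8) now gives

$$2\sum_{I_j}a_k\Gamma_k\le\bar\gamma_j+o(j\bar\gamma_j)=o(j\bar\gamma_j).$$

Since $a_k=\bar\gamma_jb_k(1+o(1))$ uniformly on $I_j$, and $|\Gamma_k|\le CQ_k$, we obtain

$$\sum_{I_j}b_k\,\omega(x_k)\le\sum_{I_j}b_k\Gamma_k\le o(j). \tag{12}$$

If $\lambda_k<1$, then $b_kN_k=s_k\beta_kK_k$. Moreover, $\sum_{I_j}b_kN_k\le Cj$ by (6) and (11). As $K_k\to\infty$, the indices with $\lambda_k<1$ contribute only $o(j)$ to $\sum_{I_j}s_k\beta_k$. Therefore

$$b(I_j)/j\to1. \tag{13}$$

Finally, for $k\in I_j$, inequality (8) gives

$$\|x_k\|^2\ge\|x_{m(n_j,j)}\|^2-C_1\sum_{I_j}a_l\ge\rho^2-o(1).$$

So $\|x_k\|\ge\rho/2$ on $I_j$ for large $j$.

Put $\varphi_k=\langle\bar g,x_k\rangle$ and $\Phi_k=\omega(x_k)-\varphi_k\ge0$. By Lemma 2.3 there is $\sigma>0$ such that, for large $j$ and $k\in I_j$,

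$$|\varphi_k|\le2\sigma\quad\Longrightarrow\quad\Phi_k\ge\sigma. \tag{14}$$

*Step 2: long averages approach the solution set weakly.* Along any subsequence of the $j$, let $J_j\subset I_j$ be intervals of integers with $b(J_j)\to\infty$. Put

$$z_j=\frac1{b(J_j)}\sum_{J_j}b_kx_k,$$

and let $z$ be a weak cluster point of $\{z_j\}$.

The corresponding averages of the $p_k$ differ from $z_j$ by $o(1)$. Hence (11), convexity and weak lower semicontinuity give $F(z)=0$.

Fix $y\in\operatorname{dom}F$. From (7) and the monotonicity of $B$,

$$\|x_{k+1}-y\|^2-\|x_k-y\|^2\le2b_k\big[F(y)+\langle B(y),y-x_k\rangle+\|B(x_k)\|e_k\big]+C_ya_k\|g_k\|,$$

where $C_y$ does not depend on $k$. By (6), (11) and the boundedness of $\{x_k\}$,

$$\sum_{J_j}a_k\|g_k\|\to0,\qquad\sum_{J_j}b_k\|B(x_k)\|e_k=o\big(b(J_j)\big).$$

Sum over $J_j$, divide by $b(J_j)$ and pass to the limit. We get $F(y)+\langle B(y),y-z\rangle\ge0$, so $z\in\mathrm{Sol(MVI)}$ by Lemma 2.1. Then (3) gives

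$$\liminf_j\frac1{b(J_j)}\sum_{J_j}b_k\varphi_k\ge0. \tag{15}$$

We draw two conclusions. First, taking $J_j=I_j$ and using (12) and (13),

$$\sum_{I_j}b_k\Phi_k=o(j),\qquad\sum_{I_j}b_k\varphi_k\le o(j). \tag{16}$$

Second, there is $L_0\ge1$ such that, for large $j$, every interval $J\subset I_j$ of weight at least $L_0$ contains an index $k$ with $\varphi_k\ge-\sigma$. Otherwise we would obtain intervals contradicting (15).

*Step 3: $\varphi_k$ cannot change quickly.* Put $t_k=\sum_{l<k}b_l$. We show that there is $\delta\in(0,1)$ such that, for large $j$,

$$i,k\in I_j,\quad t_i\ge t_{n_j}+1,\quad t_i\le t_k\le t_i+\delta\quad\Longrightarrow\quad|\varphi_k-\varphi_i|\le\sigma. \tag{17}$$

Fix $\delta\in(0,1)$ for the moment. The indices $l<i$ with $t_l\ge t_i-\delta$ lie in $I_j$, and for large $j$ they have weight at least $\delta/2$. By (11), for large $j$ one of them satisfies $F(p_l)\le1$.

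Sum (7) with $y=p_l$ from $l$ to $k-1$. Using (6) and (11), we get

$$\|x_k-p_l\|^2\le e_l^2+C\sum_{r=l}^{k-1}\big(b_r+b_rR_r+a_rQ_r\big)\le C\delta+o(1).$$

Here $C$ is independent of $\delta$, and the $o(1)$ is uniform in $i$ and $k$. The same bound holds for $\|x_i-p_l\|^2$. Thus $|\varphi_k-\varphi_i|\le C\sqrt\delta+o(1)$, and (17) holds for small $\delta$.

*Step 4: the contradiction.* Cut $I_j$ into consecutive blocks of weight between $L_0$ and $L_0+1$, leaving a remainder of weight less than $L_0$. Call a block *low* if it is neither the first nor the last block and it contains an index with $\varphi_k\le\sigma$.

By Step 2, a low block also contains an index with $\varphi_k\ge-\sigma$. For large $j$ we have $|\varphi_{k+1}-\varphi_k|\le\|\bar g\|e_k<\sigma$ on $I_j$. Hence a low block contains an index $i$ with $|\varphi_i|\le\sigma$.

The indices $k\ge i$ with $t_k\le t_i+\delta$ lie in this block or the next one, and they have weight at least $\delta$. By (17) and (14), they satisfy $\Phi_k\ge\sigma$. So the number of low blocks is at most

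$$\frac2{\sigma\delta}\sum_{I_j}b_k\Phi_k=o(j).$$

Therefore $\varphi_k>\sigma$ on $I_j$ outside a set of weight $o(j)$. Since $\{\varphi_k\}$ is bounded, (13) gives

$$\sum_{I_j}b_k\varphi_k\ge\sigma j-o(j).$$

This contradicts (16), and the claim is proved.

*Conclusion.* Fix $\rho>0$ and take $L$ from the claim. Define $\nu_{i+1}=m(\nu_i,L)$, starting from a large $\nu_0$. By (9),

$$\sum_{k\in I(\nu_i,L)}\alpha_k\le\frac{2(L+1)}{\bar s}\,\gamma_{\nu_i},$$

so $\sum_i\gamma_{\nu_i}=\infty$. By (10), $\|x_{\nu_i}\|<\rho$ for infinitely many $i$. Also, (8) gives

$$\|x_k\|^2\le\|x_{\nu_i}\|^2+2C_1(L+1)\gamma_{\nu_i}\qquad(\nu_i\le k\le\nu_{i+1}).$$

Thus $\|x_{\nu_i}\|^2$ decreases whenever it is at least $\rho^2$, and otherwise it increases by $o(1)$. It follows that $\limsup_n\|x_n\|\le\rho$. Since $\rho$ is arbitrary, $x_n\to0$. $\square$

**Corollary 3.1** *Let $\omega$ have (E) at a solution $\bar x$ of (MLN). The undamped version converges strongly to $\bar x$ in each of the following cases:*

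(a) *$\{A(x_n)\}$ and $\{g_n\}$ are bounded.*

(b) *$\omega$ is strongly convex with Lipschitz gradient, and $\beta_n^2\|A(x_n)\|^2/\alpha_n\to0$.*

(c) *$\omega$ is strongly convex with Lipschitz gradient, and $A$ has at most linear growth.*

*Proof* In each case (5) holds. For (b) and (c), use $\|x\|^2\le C(1+|\omega(x)|)$. $\square$

Case (c) contains Theorem 3.3 of [14], for Lipschitz $\nabla\omega$ as in its proof. The condition in (b) is what the last estimate in the proof of Theorem 3.2 of [14] requires. The weaker hypothesis printed in that theorem is not sufficient, as Example 5.3 shows.

### Property (E) cannot be weakened

**Definition 3.1** A *deterministic proximal method* proceeds as follows. At step $n\ge1$ it uses the earlier answers to choose $(q_n,\eta_n)\in H\times(0,\infty)$. It receives $p_n=\operatorname{prox}_f^{\eta_n}(q_n)$ and $f(p_n)$, and then outputs a point $x_n$.

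A *deterministic gradient method* for a differentiable function $h$ is defined in the same way, with queries $q_n$ and answers $h(q_n)$, $\nabla h(q_n)$.

The rules may depend on $\omega$ in any way, and they need not be continuous or computable. Finite inner loops, such as line searches, are covered by repeating outputs.

**Lemma 3.1** *Let $\dim H\ge3$, let $\omega$ have a strong minimizer, and let (E) fail at some point. Then there are a number $\varrho>0$, points $y_k$ with $\|y_{k+1}-y_k\|\ge\varrho$, a nonempty set $Y$, a closed ball $O$ of positive radius, and bounded closed convex sets $C_k(o)$ $(k\ge1,\ o\in O)$ with the following properties:*

(a) *$Y\subset C_{k+1}(o)\subset C_k(o)$, and $C_k(o')\subset C_k(o)+\|o-o'\|\mathbb B$.*

(b) *For each $q\notin Y$, the set $\{o\in O:q\notin C_1(o)\}$ is dense in $O$.*

(c) *Every minimizer of $\omega$ on $C_k(o)$ lies within distance $0.3\varrho$ of $y_k$.*

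*Proof* After a translation and the subtraction of a constant, we have $\omega(0)=0$ and one of two cases.

*Case 1: $\omega=0$ on a segment $[-y,y]$ with $y\ne0$.* Put

$$y_k=(-1)^ky,\qquad Y=[-y,y],\qquad\varrho=\|y\|,\qquad V=\mathbb Ry.$$

*Case 2: $y_k\rightharpoonup0$, $\omega(y_k)\to0$ and $\|y_k\|\to\varrho_0>0$.* Pass to a subsequence with

$$0.9\varrho_0\le\|y_k\|\le1.1\varrho_0,\qquad\sum_{k\ne l}|\langle y_k,y_l\rangle|\le0.1\varrho_0^2.$$

Then $\|\sum c_ky_k\|^2\ge0.7\varrho_0^2\sum c_k^2$ for all finite sums. After two terms are deleted, the closed linear span $V$ of the remaining terms therefore has codimension at least two. Put $Y=\{0\}$ and $\varrho=1.1\varrho_0$. Then $\|y_k-y_l\|\ge\varrho$ for $k\ne l$.

In both cases $\|y_k\|\le\varrho$ and $\|y_{k+1}-y_k\|\ge\varrho$. Also, $V$ is a closed subspace of codimension at least two that contains $Y$ and all the $y_k$. Every $g\in\partial\omega(0)$ vanishes on $Y$ and satisfies $\langle g,y_k\rangle\to0$.

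Since $\omega$ has a strong minimizer, in either case $0$ is not a minimizer. So there is a direction $v$ with $\omega'(0;v)<0$. Choose $g\in\partial\omega(0)$ with $\langle g,v\rangle=\omega'(0;v)$. For small $t>0$ we have $\omega(tv)<0.9\langle g,tv\rangle<0$. By continuity, there are $\mu>0$ and a closed ball $O$ centered at $tv$ such that

$$\omega(o)\le-0.9\mu,\qquad\langle g,o\rangle\ge-\mu\qquad\forall o\in O.$$

Let $\tau_l=100^{-l}\tau$, where $\tau\in(0,1)$ is so small that $\tau\|o-y_l\|\le\varrho$ for all $l$ and all $o\in O$. Passing to a further subsequence in Case 2, we may assume that

$$|\omega(y_l)|+|\langle g,y_l\rangle|\le0.01\mu\tau_l.$$

Define

$$u_l(o)=(1-\tau_l)y_l+\tau_lo,\qquad C_k(o)=\overline{\operatorname{conv}}\big(Y\cup\{u_l(o):l\ge k\}\big).$$

Property (a) is immediate. By weak compactness,

$$C_k(o)=\operatorname{conv}\big(\{u_k(o)\}\cup C_{k+1}(o)\big). \tag{18}$$

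In Case 1 we have $d(u_l(o),Y)\to0$, and in Case 2 we have $u_l(o)\rightharpoonup0$. In both cases it follows that $\bigcap_kC_k(o)=Y$.

To prove (b), fix $q\notin Y$. Since $V+\mathbb Rq$ is a proper closed subspace, it suffices to show that $q\notin C_1(o)$ whenever $o\notin V+\mathbb Rq$. Suppose instead that $q\in C_1(o)$. As $C_1(o)\subset V+\mathbb Ro$, we must have $q\in V$.

Let $\pi$ be a continuous linear functional with $\pi|_V=0$ and $\pi(o)=1$. Then $\pi(u_l(o))=\tau_l>0$, $\pi\ge0$ on $C_1(o)$, and $\pi(q)=0$. By (18) and induction, $q\in C_k(o)$ for every $k$. So $q\in Y$, a contradiction.

To prove (c), note that

$$\omega(u_k(o))\le-0.89\mu\tau_k,\qquad\langle g,u_l(o)\rangle\ge-1.01\mu\tau_l.$$

In particular, $\langle g,\cdot\rangle\ge-0.0101\mu\tau_k$ on $C_{k+1}(o)$. By (18), a minimizer of $\omega$ on $C_k(o)$ can be written as $x=\theta u_k(o)+(1-\theta)z$, with $\theta\in[0,1]$ and $z\in C_{k+1}(o)$. Then

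$$-0.89\mu\tau_k\ge\omega(x)\ge\langle g,x\rangle\ge-(1.01\theta+0.0101)\mu\tau_k,$$

so $\theta\ge0.87$. Since $\|u_l(o)-y_l\|\le0.01\varrho$ for all $l$, we have $\|z\|\le1.01\varrho$. Therefore

$$\|x-y_k\|\le0.01\varrho+0.13\cdot2.01\varrho<0.3\varrho.\qquad\square$$

**Theorem 3.2** *Let $\dim H\ge3$, let $\omega$ have a strong minimizer, and let (E) fail at some point.*

(a) *For every deterministic proximal method there is a continuous convex $f$, with a nonempty bounded set of minimizers, such that the outputs do not converge strongly to a solution of (MLN) for the data $(f,0)$.*

(b) *For every deterministic gradient method there is a convex $h$, with a $1$-Lipschitz gradient and a nonempty bounded set of minimizers, such that the outputs do not converge strongly to a solution of (MLN) for the data $(0,\nabla h)$.*

*Proof* (a) We use the objects from Lemma 3.1 and construct $f$ while the method runs. Start with $k_1=1$, $O_0=O$ and $f_0=0$. Suppose that the method asks $(q_n,\eta_n)$ at step $n$.

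By Lemma 3.1(b), there is a ball $O_n=o_n+r_n\mathbb B\subset O_{n-1}$, with $0<r_n\le1/n$, such that the closed convex set

$$D_n=C_{k_n}(o_n)+r_n\mathbb B$$

does not contain $q_n$ unless $q_n\in Y$. The sequence $\{k_n\}$ will be nondecreasing. Hence Lemma 3.1(a) gives $Y\subset D_n$, and $D_n\subset D_{n-1}$ for $n\ge2$.

Choose $\kappa_n\in(0,1]$ such that

$$\kappa_n\,d(p_i,D_n)^2\le f_i(p_i)\qquad\forall i<n. \tag{19}$$

Put $f_n=\max\{f_{n-1},\kappa_nd(\cdot,D_n)^2\}$, and answer the query with $p_n=\operatorname{prox}_{f_n}^{\eta_n}(q_n)$ and $f_n(p_n)$. When the method has produced $x_n$, set

$$k_{n+1}=\begin{cases}k_n+1,&\|x_n-y_{k_n}\|\le\varrho/3,\\ k_n,&\text{otherwise.}\end{cases}$$

We check that (19) can always be met. The function $f_i$ vanishes exactly on $D_i$, and $0\le f_i\le d(\cdot,D_i)^2$. Hence $\partial f_i=\{0\}$ on $D_i$. There are two possibilities:

- If $q_i\in Y$, then $p_i=q_i\in Y\subset D_n$, and (19) holds for this $i$ with any $\kappa_n$.
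- If $q_i\notin Y$, then $q_i\notin D_i$. If $p_i$ were in $D_i$, the inclusion $q_i-p_i\in\eta_i\partial f_i(p_i)$ would give $q_i=p_i\in D_i$. So $p_i\notin D_i$ and $f_i(p_i)>0$. Thus (19) holds for this $i$ when $\kappa_n$ is small.

Let $f=\sup_nf_n$. Then $0\le f\le d(\cdot,Y)^2$, so $f$ is convex and continuous. Its set of minimizers is $\bigcap_nD_n$, which is bounded and contains $Y$.

By (19), $f(p_n)=f_n(p_n)$. Since also $f\ge f_n$, we get $\operatorname{prox}_f^{\eta_n}(q_n)=p_n$. All the answers are therefore correct for $f$, and $\{x_n\}$ is the output of the method on this function.

Suppose first that $k_n\to\infty$. Then the outputs come within $\varrho/3$ of $y_1,y_2,\dots$ in turn. Since $\|y_{k+1}-y_k\|\ge\varrho$, the sequence $\{x_n\}$ is not Cauchy.

Otherwise $k_n=k$ for all large $n$. Let $o$ be the common point of the balls $O_n$. For large $n$, Lemma 3.1(a) gives

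$$C_k(o)\subset D_n\subset C_k(o)+2r_n\mathbb B.$$

Hence $\operatorname{argmin}f=C_k(o)$. By Lemma 3.1(c), all solutions of (MLN) lie within $0.3\varrho$ of $y_k$. But $\|x_n-y_k\|>\varrho/3$ for all large $n$, so $\{x_n\}$ does not converge strongly to a solution.

(b) For a continuous convex $f$, let

$$h(q)=\min_{y\in H}\Big\{f(y)+\tfrac12\|q-y\|^2\Big\}.$$

This function is convex, has a $1$-Lipschitz gradient, and has the same minimizers as $f$. With $p=\operatorname{prox}^1_f(q)$, we have

$$h(q)=f(p)+\tfrac12\|q-p\|^2,\qquad\nabla h(q)=q-p.$$

A gradient method applied to $h$ is thus a proximal method applied to $f$, and (a) applies. $\square$

**Theorem 3.3** *Let $\dim H\ge3$ and let $\omega$ have a strong minimizer. The following are equivalent:*

(a) *$\omega$ has property (E) at every point.*

(b) *The damped version of Algorithm 3.1 converges strongly to a solution of (MLN) for all data $(f,A)$ satisfying the standing assumptions and all $x_0$.*

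(c) *Some deterministic proximal method converges strongly to a solution of (MLN) for all such data with $A=0$.*

(d) *Some deterministic gradient method converges strongly to a solution of (MLN) for all such data with $f=0$ and $A=\nabla h$, where $h$ is convex with a $1$-Lipschitz gradient.*

*Proof* Theorem 3.1 shows that (a) implies (b). Once $x_0$ and a selection of $\partial\omega$ are fixed, Algorithm 3.1 is a proximal method when $A=0$ and a gradient method when $f=0$. So (b) implies both (c) and (d). Each of these implies (a), by Theorem 3.2. $\square$

## 4 Application

Let $h:H\to\mathbb R$ be convex and Gâteaux differentiable, and suppose that the problem

$$\min_{x\in H}f(x)+h(x) \tag{P}$$

has a solution. The operator $A=\nabla h$ is monotone and hemicontinuous, and the solutions of (P) are those of (MVI). We consider the task of finding a solution of least norm, measured in a norm that need not come from an inner product.

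**Theorem 4.1** *Let $\omega$ be an equivalent norm on $H$.*

(a) *Suppose that this norm is strictly convex and has the Kadec–Klee property. Then the damped version of Algorithm 3.1 with $A=\nabla h$ converges strongly to the solution of (P) of least $\omega$-norm.*

(b) *Suppose that $\dim H\ge3$ and that the norm lacks one of these two properties. Then no deterministic gradient method converges strongly to a solution of least $\omega$-norm for all solvable problems (P). This is so even if $f=0$ and $\nabla h$ is $1$-Lipschitz.*

*Proof* An equivalent norm is continuous and coercive, and the origin is its strong minimizer. It satisfies (E1) everywhere exactly when it is strictly convex. It satisfies (E2) everywhere exactly when it has the Kadec–Klee property. Now apply Theorems 3.1 and 3.2. $\square$

## 5 Examples

*Example 5.1* On any $H$, the function $\|x\|^p$ with $p\ge1$ has (E) everywhere. On $\mathbb R^d$, the same is true of the norms

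$$\|x\|_p\quad(1<p<\infty),\qquad\|x\|_1+\varepsilon\|x\|_2\quad(\varepsilon>0).$$

These norms are neither strongly convex nor differentiable everywhere, and Theorem 3.1 applies to them. In contrast, $\|x\|_1$ and $\|x\|_\infty$ violate (E1). For $d\ge3$, no deterministic gradient method converges to a minimizer of least $\ell^1$-norm for every smooth convex function that has a minimizer.

*Example 5.2* Strict convexity alone is not enough in infinite dimensions. Let $H=\ell^2$, with unit vectors $u_0,u_1,\dots$. For $x=\sum_k\xi_ku_k$, put

$$\omega(x)=\max\Big\{\xi_0^2,\ \sum_{k\ge1}\xi_k^2\Big\}+\sum_{k\ge0}2^{-k}\xi_k^2.$$

This function is strictly convex and has the strong minimizer $0$. Hence (MLN) always has exactly one solution. However, $u_0+u_k\rightharpoonup u_0$ and $\omega(u_0+u_k)\to2=\omega(u_0)$. So (E2) fails, and Theorem 3.2 applies.

*Example 5.3* Theorem 3.2 of [14] assumes that $\{\beta_nA(x_n)\}$ and $\{A(y_n)\}$ are bounded, where $y_n$ solves the regularized problem with parameter $\gamma_n$. We show that these assumptions do not give strong convergence.

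Take $H=\ell^2$, $f=0$, $\omega=\frac12\|\cdot\|^2$ and

$$\alpha_n=(n+2)^{-2/3},\qquad\beta_n=(n+2)^{-1/2},\qquad s_n=\tfrac12.$$

These parameters satisfy all the conditions in [14]. With $a_n=\alpha_n/2$, $b_n=\beta_n/2$ and $v_n=(1-a_n)u_n-u_{n+1}$, define

$$A(x)=\sum_{n\ge0}\frac{\max\{\langle x,v_n\rangle-\frac14,\,0\}}{b_n(\frac34-a_n)}\;v_n.$$

The vectors $v_n$ are bounded and tend weakly to $0$, so the sum is locally finite. Each term is monotone and Lipschitz. Hence $A$ is monotone and locally Lipschitz.

Since $A(0)=0$, we have $y_n=0$ and $A(y_n)=0$. Moreover, $A(u_n)=v_n/b_n$. Starting from $x_0=u_0$, iteration (1) therefore gives $x_n=u_n$ for all $n$. The sequence $\beta_nA(x_n)=2v_n$ is bounded, yet $\{x_n\}$ has no strong limit. By Theorem 3.1(a), the damped version converges strongly to $0$ on the same problem.

## 6 Concluding remarks

For the regularized forward–backward method, smoothness and strong convexity of the like-norm can be replaced by property (E) at the selected solution. The undamped method then converges strongly exactly under (5), and the damped method always does.

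When $\dim H\ge3$ and $\omega$ has a strong minimizer, property (E) at every point is necessary for any deterministic proximal or gradient method to converge strongly to a solution on all inner problems. Our lower bound does not cover dimension two or randomized methods. It also does not restrict methods designed for special classes of inner problems, such as those satisfying an error bound.
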